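# ColdSim: Unbiased Trace-Driven Simulation without a Randomized Trial, for Invertible Mechanisms and Generic Stationary Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

We present ColdSim, a method for removing the bias from traces that were all collected by one algorithm. A trace mixes the latent conditions of a system with the decisions of the algorithm that was running. Existing simulators separate the two using a randomized control trial (RCT) or a known trace mechanism. We prove that, under four assumptions, neither is generically needed. The assumptions are that there are finitely many actions, that each action maps latents to traces injectively, that the latents are exogenous and stationary, and that sessions start *cold*, with no information about the latents.

For a dense $G_\delta$ set of latent densities, the logs then determine the trace that every action in use would have produced, in each session and at each step but the last. The same set serves all algorithms and all mechanisms. The algorithm may be deterministic and unknown, and no low-rank, monotonicity or Markov assumption is made. For Lebesgue-almost every small polynomial perturbation of a Markov chain with a positive Lipschitz density, we also prove a polynomial convergence rate for bi-Lipschitz mechanisms. Its exponent is small, but the sample size grows only logarithmically with the session length.

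## 1 Introduction

*Dimidium facti qui coepit habet – Whoever has begun is halfway done. (Horace, Epistles I.2)*

An operator who wants to evaluate a new adaptive bitrate (ABR) algorithm usually has a large archive of throughput traces. Replaying them is unreliable, because the throughput of a download depends on the bitrate that the old algorithm chose [3]. An unbiased simulator has to work out what the trace would have been under other decisions.

CausalSim [1] poses this as a completion problem. The trace is an unknown function of the action and an exogenous latent, and only one action is seen for each latent. In an RCT, all algorithms face the same latent distribution, and this invariance can determine the missing entries. The guarantee in [1] covers rank-$r$ mechanisms with $A$ actions and asks for a trial of at least $Ar$ algorithms. Veritas [4] needs no trial, but the function must be supplied.

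The most common kind of data fits neither method. It comes from a single production algorithm, often deterministic, running on a system for which no accurate model exists. Can such logs be debiased at all?

We show that they generically can. An algorithm begins a session knowing nothing, so its early decisions differ from its later ones. Stationary latents, however, have the same distribution early and late. The opening of a session can therefore act as a control group for the rest. Comparing single steps is not enough to identify the mechanism, but comparing *pairs of consecutive steps* generically is.

All our results assume finitely many actions, an invertible mechanism, stationary exogenous latents and a cold start. They are as follows.

1. For a topologically generic latent law, any model that reconstructs the traces and whose extracted latent pairs have a time-invariant law gives the correct individual counterfactuals for the actions in use. This holds simultaneously for every algorithm and every mechanism (Theorem 4.2).
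2. The same conclusion holds for Lebesgue-almost every small polynomial perturbation of a positive Lipschitz Markov law. For a fixed mechanism and a fixed finite-state algorithm, the Markov property can be dropped (Theorem 4.3).
3. In these perturbed families, bi-Lipschitz mechanisms can be learned at a polynomial rate by minimizing a reconstruction loss plus an adversarial loss (Theorem 5.1).

The paper is theoretical and reports no experiments. The main proofs are in the appendices.

## 2 Motivation

### 2.1 Why One Algorithm Looks Hopeless

Consider a deterministic algorithm that chooses actions $a_t$ from its past traces $m_1,\dots,m_{t-1}$. Given the history, every action but one has probability zero. There is nothing to reweight, and there is no second algorithm to compare with.

In fact, *every* bijective mechanism $f'$ explains the logs. Declare the latents to be $u'_t=(f'_{a_t})^{-1}(m_t)$, with whatever joint law this gives them. By induction on $t$, running the algorithm on $f'$ and $u'$ reproduces the logged actions and traces. Some assumption about the latent law is therefore unavoidable.

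### 2.2 The Start of a Session as a Control Group

The invented latents $u'_t$ carry an imprint of the algorithm. A buffer-based ABR algorithm [8], for example, starts with an empty buffer and the lowest bitrate, and moves up later. If $f'$ is wrong, one expects the inferred network conditions to drift as the session ages. The real network does not know when the user pressed play.

We turn this into a test: reject any mechanism whose inferred latents reveal the age of the session. The difficulty is that errors made for different actions can cancel, and an arbitrary algorithm has a great deal of freedom to make them cancel. Our main theorem says that, for a generic latent law, no algorithm can hide a wrong mechanism in this way.

## 3 Model and Problem Statement

### 3.1 Causal Model

We use the model of [1]. A session has $H\ge3$ steps. At step $t$ the latent is $u_t\in U=[0,1]^d$, the action is $a_t\in\mathcal A=\{0,\dots,A-1\}$, and the trace is
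$$m_t=f_{a_t}(u_t).$$
Traces lie in a standard Borel space $M$. We take the dynamics of the simulated component, such as the playback buffer, as known. The mechanism $f$ and the law $P$ of $(u_1,\dots,u_H)$ are unknown.

**Assumption 1 (Invertibility).** Each $f_a:U\to M$ is Borel and injective. We write $f_a^-:M\to U$ for a Borel left inverse.

**Assumption 2 (Stationarity).** The vectors $(u_1,\dots,u_{H-1})$ and $(u_2,\dots,u_H)$ have the same law.

**Assumption 3 (Exogeneity and cold start).** We have $a_1=0$ and $a_t=\pi_t(u_1,\dots,u_{t-1},\omega)$ for $t\ge2$. The maps $\pi_t$ are Borel, and the seed $\omega$ is independent of the latents.

**What does the model cover?** The algorithm may ignore its seed, have unbounded memory, and use internal state that is never logged. The analyst need not know it. If its first action is random, we restrict attention to sessions with one given first action. A mechanism that also depends on the step number, or on the previous action, is covered by making that information part of the action.

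### 3.2 Problem Formulation

The logs consist of independent copies of $(a_t,m_t)_{t\le H}$. An action is *in use* if it is played with positive probability at some step $t<H$.

A *candidate* consists of a standard Borel code space $\mathcal V$, Borel extractors $e_a:M\to\mathcal V$, and Borel decoders $\hat f_a:\mathcal V\to M$. It extracts the latent $\hat u_t=e_{a_t}(m_t)$ and predicts the trace $\hat f_b(\hat u_t)$ for action $b$. The candidate is **exact** if
$$\hat f_b(\hat u_t)=f_b(u_t)\quad\text{almost surely, for every } t<H \text{ and every } b \text{ in use.}$$

An exact candidate fills in the corresponding entries of the potential outcome matrix of [1]. It thus reproduces, session by session, the first $H-1$ steps of any target algorithm that keeps to the actions in use. Our goal is to recognize exact candidates from the logs.

## 4 ColdSim: Theoretical Insights

### 4.1 Replacing Policy Invariance with Time Invariance

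A candidate **fits** the logs if it has two properties.

1. **(Consistency)** $\hat f_{a_t}(\hat u_t)=m_t$ almost surely, for every $t\le H$.
2. **(Time invariance)** The law of $(\hat u_t,\hat u_{t+1})$ is the same for all $t<H$.

Both depend only on the law of the logs. The true mechanism fits, with $e_a=f_a^-$. So does any other invertible mechanism that explains the logs with stationary latents. If every fitting candidate is exact, the counterfactuals are therefore identified.

### 4.2 Exploiting the Cold Start

We begin with a finite latent space, where the condition on $P$ is explicit.

**Proposition 4.1.** *Replace $U$ by a finite set. Let the latents form a stationary Markov chain whose transition matrix $T$ is strictly positive and has no row that is a permutation of another. For every invertible mechanism and every deterministic algorithm satisfying Assumption 3, every fitting candidate is exact.*

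*Proof.* By consistency and positivity, $h_a=e_a\circ f_a$ is injective for every action that is played. Rename the codes so that $h_0$ is the identity. Since $\hat u_t$ has the law of $\hat u_1$, each such $h_a$ is a permutation of $U$.

The algorithm is deterministic, so $u_{\le t}$ and $\hat u_{\le t}$ determine each other. Writing $\mathsf H$ for entropy,
$$\mathsf H(\hat u_{t+1}\mid \hat u_{\le t})=\mathsf H(u_{t+1}\mid u_{\le t})=\mathsf H(u_2\mid u_1)=\mathsf H(\hat u_2\mid\hat u_1)=\mathsf H(\hat u_{t+1}\mid\hat u_t).$$
Hence $\hat u$ is a Markov chain, with a single transition matrix $\hat T$ by time invariance. Row $\hat u_t$ of $\hat T$ is a permutation of row $u_t$ of $T$. Taking $t=1$ shows that every row of $\hat T$ is a permutation of the same row of $T$. The hypothesis on $T$ now forces $\hat u_t=u_t$ for $t<H$. Consistency and positivity give $\hat f_b=f_b$ for every $b$ in use. ∎

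For continuous latents this argument fails, because injective maps need not preserve entropy. We also want to drop the Markov property.

**Formal Results.** Let $\mathcal P$ be either of the following Baire spaces:

- all stationary densities on $U^H$, with the $L^1$ topology;
- all strictly positive, smooth, stationary densities on $U^H$, with the $C^\infty$ topology.

**Theorem 4.2.** *For every $d$ and $H$, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal P$ with the following property. Let $P\in\mathcal G$. For every finite action set, every mechanism satisfying Assumption 1 and every algorithm satisfying Assumption 3, every fitting candidate is exact.*

The set $\mathcal G$ does not depend on the algorithm. The theorem thus covers algorithms that were trained on the environment $P$, and even algorithms designed to mislead the analyst.

Topologically generic sets can have small measure, so we also give an almost-everywhere statement. Let $\mathcal W_\Lambda$ be the space of polynomials on $U$ with degree at most $\Lambda$ and integral zero. A *perturbation* is a function $\psi(x,y)$ in the finite-dimensional space $\Psi=\mathcal W_\Lambda\otimes\mathcal W_\Lambda$. It integrates to zero in each argument. For small $\psi$, each case below therefore defines a stationary law $P_\psi$.

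- **(a) Markov latents.** Let $p$ be a strictly positive Lipschitz density on $U^2$ with equal marginals. Then $P_\psi$ is the stationary Markov chain with pair density $p+\psi$.
- **(b) Polynomial latents.** Let $p$ be a strictly positive, stationary, polynomial density on $U^H$. Then $P_\psi$ has density $p+\sum_{t<H}\psi(u_t,u_{t+1})$.
- **(c) General latents, finite-state algorithm.** Let $p$ be any strictly positive, stationary, Lipschitz density on $U^H$, and define $P_\psi$ as in (b). Fix the mechanism and the algorithm in advance. The algorithm has at most $S$ internal states. It chooses $a_t$ from its state and updates the state from $(a_t,m_t)$, possibly using the step number and fresh randomness.

**Theorem 4.3.** *Fix $A$ and one of the cases (a)–(c), and suppose Assumptions 1 and 3 hold. There is a degree $\Lambda$ such that, for Lebesgue-almost every sufficiently small $\psi\in\Psi$, every candidate that fits under $P_\psi$ is exact. In (a) and (b), one null set serves all mechanisms and algorithms. In (a), it also serves all $H$.*

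*The degree depends only on $A$ and $d$ in (a). It depends in addition on $\deg p$ in (b), and on $S$ and $H$ in (c).*

### 4.3 Discussion

**Why do pairs work?** Time invariance is an identity between two functions of a pair of codes $(v,w)$. Evaluate it on an $N\times N$ grid, which gives $N^2$ equations. In cases (a)–(c), the candidate and the algorithm enter through a bounded number of scalars for each $v$ and each $w$. There are thus only $O(N)$ unknowns, however irregular the candidate is.

If the candidate is wrong, the cold start makes the $N^2$ equations respond independently to $\psi$. Almost no $\psi$ then admits a solution. The argument tolerates small errors, uniformly over algorithms, and this carries it from polynomial densities to a dense $G_\delta$.

**Limitations of Theorems 4.2 and 4.3.** They do not certify any particular continuous law, and some symmetric laws are true exceptions (§6). They also say nothing about actions that the production algorithm never takes.

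## 5 ColdSim: Algorithm

ColdSim keeps the extractor, decoder and discriminator of [1] and changes the discriminator's task. The discriminator now receives two consecutive extracted latents and tries to tell whether they came from the start of the session.

**Model class.** Let $M$ be the ball of radius $L$ in $\mathbb R^D$, and suppose each true $f_a$ is $L$-bi-Lipschitz. For suitable $L$, this includes any injective linear mechanism on $U$, the low-rank case of [1]. We search over candidates with $\mathcal V=U$ whose extractors and decoders are $L$-Lipschitz.

**Training objective.** With $W_1$ the Wasserstein distance, which corresponds to a Lipschitz discriminator, let
$$\mathcal L=\max_{t\le H}\mathbb E\,|\hat f_{a_t}(\hat u_t)-m_t|\;+\;\max_{t<H}W_1\big(\mathrm{Law}(\hat u_t,\hat u_{t+1}),\,\mathrm{Law}(\hat u_1,\hat u_2)\big).$$
Given $n$ sessions and $\alpha\in(0,1)$, ColdSim returns any candidate whose empirical loss is within
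$$\varepsilon_n=n^{-1/(2d+2)}+\sqrt{\log(H/\alpha)/n}$$
of the infimum.

**Theorem 5.1.** *Consider any case of Theorem 4.3, with almost any sufficiently small $\psi$, and an $L$-bi-Lipschitz mechanism. There are constants $C$ and $\kappa$ such that the following holds. Let $t<H$, and let action $b$ have probability at least $\rho$ at some step before $H$. Every candidate in the class satisfies*
$$\mathbb E\,|\hat f_b(\hat u_t)-f_b(u_t)|\le \frac C\rho\,\mathcal L^{1/(2\kappa)}.$$
*With probability at least $1-\alpha$, the output of ColdSim has $\mathcal L\le C\varepsilon_n$.*

*In case (a), $\kappa$ depends only on $A$ and $d$, and $C$ only on $p,\psi,A,d,L$.*

The exponent $\kappa$ is given in (A.1). It is large, and we have not optimized it. We make no claim about the computational cost of minimizing the loss.

## 6 Evaluating the Assumptions

Section 2.1 showed that stationarity cannot simply be deleted. We now examine the other ingredients. In the first three examples the true mechanism is $f_a(u)=u$.

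**Can genericity be dropped?** No. Take a standard stationary Gaussian autoregression with lag-one correlation $\varrho\ne0$, and map it to $[0,1]$ by the normal distribution function. Let the algorithm alternate between actions $0$ and $1$. Set $e_0=\hat f_0=\mathrm{id}$ and $e_1(u)=\hat f_1(u)=1-u$.

The extracted latents follow the same construction with correlation $-\varrho$, so the candidate fits. Yet it predicts the wrong sign of the trace autocorrelation for the algorithm that always plays $0$.

**Do single steps suffice?** No, for any latent density. Use the alternating algorithm again. Let $e_1$ be a Borel bijection that preserves the law of $u_1$ and moves a set of positive probability, and let $\hat f_1=e_1^{-1}$. All the $\hat u_t$ have the same law, but the candidate is not exact.

**Can the action set be infinite?** Not in general. Let $d=1$, and let $P$ have a positive continuous density under which $u_1$ and $u_2$ are dependent. Let $a_t$ be the entire history $(m_1,\dots,m_{t-1})$. Take $e_{a_t}$ to be the conditional distribution function of $u_t$, and $\hat f_{a_t}$ its inverse.

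The extracted latents are independent and uniform [14], so the candidate fits. Exactness at step $2$ would force $u_2$ to be independent of $u_1$.

**Does the cold start matter?** Yes. If logging begins with the closed loop already in steady state, then $(a_t,m_t)$ is itself stationary. Every consistent candidate then fits, including plain trace replay.

## 7 Related Work

**Unbiased simulation.** The causal model, the completion viewpoint and the adversarial architecture are due to CausalSim [1]. Its authors ask for a tighter analysis of distributional invariance under weaker assumptions. Under stationarity, a cold start and genericity, Theorem 4.2 removes the low-rank assumption and the trial itself. Unlike Veritas [4], it does not need a known mechanism.

**Bijective causal models.** Nasr-Esfahany, Alizadeh and Shah [13] identify scalar monotone mechanisms when there is no confounding or there is an instrument. They identify multidimensional mechanisms using a sufficiently variable backdoor covariate. Braun, Daoud and Peña [5] describe the remaining ambiguity as a symmetry group, assuming ignorability and overlap given a covariate. In our setting, ignorability is guaranteed given the history, and a deterministic algorithm has no overlap given the history. Discontinuities of deterministic rules give another source of identification, for effects at the decision boundary [12].

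**Time as an instrument.** This idea comes from econometrics. Athey and Imbens [2] use a time-invariant scalar latent with a monotone outcome function. Chernozhukov, Fernández-Val, Hahn and Newey [7] use time homogeneity to identify or bound average and quantile effects in panels. Our one-step invariance equation is that of instrumental quantile models [6], with time as the instrument. Our contribution is the recovery of individual counterfactuals for non-monotone, multidimensional mechanisms under arbitrary feedback.

**Techniques.** Time labels and consecutive pairs are used in nonlinear independent component analysis [10, 11], where the latent coordinates are assumed independent. Polynomial perturbations and covering arguments come from embedding theory [15]. Hunt and Kaloshin [9] use such arguments to obtain Hölder inverses, and Lemma A.1 follows that approach.

## 8 Concluding Remarks

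With finitely many actions, an invertible mechanism and generic stationary latents, the cold-start logs of one algorithm contain enough information for unbiased simulation. The requirement of an RCT can be traded for an assumption about time.

Three questions remain. The optimal rate is unknown. It would be useful to have a condition on continuous laws as explicit as that of Proposition 4.1. Finally, the method should be tested on real data. An existing RCT would be a natural benchmark, with one arm used for training and the others held out.

## Appendix A. An Overdetermined Grid

Fix $A$, $d$, a Lipschitz map $\beta:U^2\to\mathbb R^R$ and an integer $B\ge1$. Set
$$N=(2A+1)d+A(A+1)(R+1)+A+1,\quad \Lambda=2N(A+1),\quad \kappa=4(\Lambda+1)(N+1)+1.\tag{A.1}$$
Give $\Psi$ a Euclidean norm. In Appendices A and B, positive constants $c,C$ depend only on $A,d,\beta,B$ and, once it is fixed, $\psi$.

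Let $\mathcal A^+=\mathcal A\cup\{\circ\}$. The extra symbol will stand for the start of the session.

- A *row* consists of points $x_a\in U$, numbers $\lambda_{ab}\in[-1,1]$ and vectors $r_{ab}\in[-B,B]^R$, for $a\in\mathcal A^+$ and $b\in\mathcal A$.
- A *column* consists of points $y_b\in U$ and numbers $J_b\in[0,1]$, for $b\in\mathcal A$.

The *residual* of a row and a column is
$$\sum_{a\in\mathcal A^+}\sum_{b\in\mathcal A}J_b\Big[\langle r_{ab},\beta(x_a,y_b)\rangle+\lambda_{ab}\,\psi(x_a,y_b)\Big].\tag{A.2}$$

A *grid* $\xi$ has $N$ rows and $N$ columns. One row and one column together have $N-1$ coordinates, so the grids form a box of dimension $N^2-N$. The residuals form a vector
$$\Delta(\xi,\psi)=\Delta(\xi,0)+K_\xi\psi\in\mathbb R^{N\times N},$$
where $K_\xi$ is linear. Let $\sigma(\xi)=\min_{|z|=1}|K_\xi^{\top}z|$.

**Lemma A.1.** *For almost every $\psi$ in the unit ball, there is $c>0$ such that $|\Delta(\xi,\psi)|\ge c\,\sigma(\xi)^{N+1}$ for all grids $\xi$.*

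*Proof.* Let $s=2^{-\ell}$ and $\epsilon=s^{N+1}$. Call $\psi$ *bad at level $\ell$* if some grid has $\sigma(\xi)\ge s$ and $|\Delta(\xi,\psi)|\le\epsilon$.

The set $\{\sigma\ge s\}$ contains an $\epsilon$-net of itself with at most $C\epsilon^{-(N^2-N)}$ points. The map $\Delta$ is Lipschitz in $\xi$, uniformly over the unit ball. A bad $\psi$ therefore satisfies $|\Delta(\xi',\psi)|\le C\epsilon$ at some net point $\xi'$.

The map $K_{\xi'}$ has $N^2$ singular values that are at least $s$. The last inequality thus confines $\psi$ to a part of the unit ball of volume at most $C(\epsilon/s)^{N^2}$. The bad set has volume at most
$$C\epsilon^{N}s^{-N^2}=Cs^N.$$

These volumes are summable. By Borel–Cantelli, almost every $\psi$ is bad at no level $\ell\ge\ell_0(\psi)$. Given $\xi$ with $\sigma(\xi)>0$, take the largest $s=2^{-\ell}\le\sigma(\xi)$ with $\ell\ge\ell_0$. Since $\sigma$ is bounded, $s\ge c\,\sigma(\xi)$. The claim follows from $|\Delta(\xi,\psi)|>s^{N+1}$. ∎

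Call $\psi$ **good for $\beta$** if the conclusion holds for every integer $B$. Almost every $\psi$ in the unit ball is good.

For $0<s\le1$, call a grid **$s$-separated** if there are $a^*,b^*\in\mathcal A$ such that:

1. in each row, $\lambda_{ab}\ge0$ whenever $a\ne\circ$, and $\lambda_{a^*b^*}\ge s$;
2. in each row, $x_{a^*}$ is at distance at least $s$ from that row's $x_\circ$ and from every point of every other row;
3. in each column, $J_{b^*}\ge s$, and $y_{b^*}$ is at distance at least $s$ from every point of every other column.

**Lemma A.2.** *An $s$-separated grid has $\sigma(\xi)\ge c\,s^{2\Lambda+2}$.*

*Proof.* Fix row $i$. Let $\varphi_i^0(x)=\prod_{x'}|x-x'|^2$, where $x'$ runs over the point $x_\circ$ of row $i$ and all points of the other rows. This polynomial is nonnegative and has degree at most $\Lambda$. It is at least $s^\Lambda$ at the point $x_{a^*}$ of row $i$.

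Let $\Omega$ be the same product over all $N(A+1)$ row points. By compactness, $\int_U\Omega\ge c$. The polynomial
$$\varphi_i=\varphi_i^0-\frac{\int\varphi_i^0}{\int\Omega}\,\Omega$$
lies in $\mathcal W_\Lambda$, has bounded norm, and equals $\varphi_i^0$ at every row point.

In the same way, construct $\chi_j\in\mathcal W_\Lambda$ of bounded norm for each column $j$. It vanishes at the points of the other columns, is nonnegative at those of column $j$, and is at least $s^\Lambda$ at that column's $y_{b^*}$.

By (A.2), $K_\xi(\varphi_i\otimes\chi_j)$ vanishes outside entry $(i,j)$. In that entry the terms with $a=\circ$ vanish and the others are nonnegative. The term $(a^*,b^*)$ is at least $s^{2\Lambda+2}$. Hence $K_\xi$ has a right inverse of norm at most $Cs^{-2\Lambda-2}$. ∎

## Appendix B. Stability of Time Invariance

Let $q^t_{ab}(x,y)$ be the density of $(u_t,u_{t+1})$ restricted to the event $\{a_t=a,\ a_{t+1}=b\}$, so that its integral is the probability of that event. The system has **profile $(\beta,\psi,B)$** if, for all $t<H$ and all $a,b$,
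$$q^t_{ab}(x,y)=\langle r^t_{ab}(x),\beta(x,y)\rangle+\lambda^t_{ab}(x)\,\psi(x,y),\tag{B.1}$$
with measurable coefficients that satisfy
$$0\le\lambda^t_{ab}\le1,\qquad \|r^t_{ab}\|_\infty\le B\lambda^t_{ab},\qquad \lambda^t_{ab}/B\le q^t_{ab}\le B\lambda^t_{ab}\tag{B.2}$$
pointwise.

Take any Borel maps $h_a:U\to\mathcal V$ and $g_a:\mathcal V\to U$, and put $v_t=h_{a_t}(u_t)$. Define
$$\eta=\max_{t\le H}\mathbb E|g_{a_t}(v_t)-u_t|,\qquad \delta_t=\mathbb E|g_0(v_t)-u_t|,$$
$$\tau_t=d_{\rm TV}\big(\mathrm{Law}(v_t,v_{t+1}),\mathrm{Law}(v_1,v_2)\big).$$
Thus $\eta$ measures inconsistency and $\tau_t$ measures the failure of time invariance. The quantity $\delta_t$ is the error made by decoding the latent without being told the action.

**Proposition B.1.** *Suppose $a_1=0$, the system has profile $(\beta,\psi,B)$, and $\psi$ is good for $\beta$. Then for all such maps and all $t<H$,*
$$\delta_t\le C(\eta+\tau_t)^{1/\kappa}.$$

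*Proof.* Fix $t$ and write $\delta=\delta_t$, $\tau=\tau_t$. Both $\delta$ and $\eta$ are at most $\sqrt d$. We may assume $\delta>2\eta$, since otherwise the claim is immediate.

**Step 1: Each code defines a row and a column.** Let $\nu=\sum_a(h_a)_\#\mathrm{Leb}$, a measure of total mass $A$ on $\mathcal V$. Define the following densities with respect to $\nu$.

- $J_b$ is the density of $(h_b)_\#\mathrm{Leb}$.
- For $a\in\mathcal A$, $\bar\lambda_{ab}$ and $\bar r_{ab}$ are the densities of $(h_a)_\#(\lambda^t_{ab}\,dx)$ and $(h_a)_\#(r^t_{ab}\,dx)$.
- $\bar\lambda_{\circ b}$ and $\bar r_{\circ b}$ are the densities of $-(h_0)_\#(\lambda^1_{0b}\,dx)$ and $-(h_0)_\#(r^1_{0b}\,dx)$.

Put $g_\circ=g_0$. By (B.2), we can choose versions such that every $v\in\mathcal V$ defines a row $(g_a(v),\bar\lambda_{ab}(v),\bar r_{ab}(v))$, with $\bar\lambda_{ab}\ge0$ for $a\neq\circ$. Likewise, every $w$ defines a column $(g_b(w),J_b(w))$. Let $\mathcal R(v,w)$ be their residual (A.2).

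**Step 2: The residual is small on average.** We claim that
$$\iint|\mathcal R|\,d\nu\,d\nu\le C(\eta+\tau).\tag{B.3}$$

Obtain $\tilde q^{\,t}_{ab}$ from (B.1) by evaluating $\beta$ and $\psi$ at $(g_ah_ax,\,g_bh_by)$, leaving the coefficients unchanged. Define $\tilde q^{\,1}_{0b}$ in the same way. Then
$$\mathcal R\,d\nu\,d\nu=\sum_{a,b}(h_a\times h_b)_\#\tilde q^{\,t}_{ab}-\sum_b(h_0\times h_b)_\#\tilde q^{\,1}_{0b}.$$
With $q$ in place of $\tilde q$, the right side is the difference of the two pair laws, whose total variation norm is $2\tau$.

Since $\beta$ and $\psi$ are Lipschitz, (B.2) gives
$$|\tilde q^{\,t}_{ab}-q^t_{ab}|\le C\,q^t_{ab}\,\big(|g_ah_ax-x|+|g_bh_by-y|\big).$$
The right side integrates to at most $C\eta$. The same holds at time $1$, which proves (B.3).

**Step 3: Many codes are decoded in two different ways.** We have $\mathbb E|g_0(v_t)-g_{a_t}(v_t)|\ge\delta-\eta\ge\delta/2$. By (B.2), some $a^*,b^*\in\mathcal A$ satisfy
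$$\int|g_0-g_{a^*}|\,\bar\lambda_{a^*b^*}\,d\nu\ge\frac{\delta}{2BA^2}.$$
Both factors in the integrand are bounded, and $\nu$ has mass $A$. For a small enough constant $c_1$, the set
$$E=\{v:\ \bar\lambda_{a^*b^*}(v)\ge c_1\delta,\ \ |g_0(v)-g_{a^*}(v)|\ge c_1\delta\}$$
therefore has $\nu(E)\ge c_1\delta$. In particular, $\int\lambda^t_{a^*b^*}\,dx\ge c_1^2\delta^2$.

**Step 4: A random grid is separated.** Draw $N$ row codes from $\nu$ conditioned on $E$, and $N$ column codes from $(h_{b^*})_\#\mathrm{Leb}$, all independently. Let $v$ be one row code and $w$ one column code. Let $O$ be any ball of radius $s\le1$.

If $g_{a^*}h_{a^*}x\in O$, then either $x$ lies in the concentric ball of radius $2s$ or $|g_{a^*}h_{a^*}x-x|>s$. Markov's inequality and (B.2) give
$$\Pr[g_{a^*}(v)\in O]\le\frac1{c_1^2\delta^2}\int\mathbf 1\{g_{a^*}h_{a^*}x\in O\}\,\lambda^t_{a^*b^*}(x)\,dx\le\frac{C(s+\eta/s)}{\delta^2}.$$

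On the event $\{a_t=a^*,a_{t+1}=b^*\}$, the density of $u_{t+1}$ is at least $c_1^2\delta^2/B$. Hence $\int|g_{b^*}h_{b^*}y-y|\,dy\le C\eta/\delta^2$, and the same reasoning gives
$$\Pr[g_{b^*}(w)\in O]\le\frac{C(s+\eta/s)}{\delta^2}.$$
Finally,
$$\Pr[J_{b^*}(w)<s]=\int_{\{J_{b^*}<s\}}J_{b^*}\,d\nu\le As.$$

Take $s=c_2\delta^2$, with $c_2$ small enough that $s\le\min(1,c_1\delta)$. If $\eta>s^2$, then $\delta\le C\eta^{1/4}$ and we are done. Otherwise each of the three probabilities is at most $Cc_2$.

Apply the first two bounds to balls centred at the points of the other rows and columns, which are independent of $v$ and $w$. The remaining conditions for separation hold by the definition of $E$. For small enough $c_2$, a union bound shows that the grid is $s$-separated with probability at least $2/3$.

**Step 5: Comparing the two bounds.** The law of a row code is at most $\nu/(c_1\delta)$, and the law of a column code is at most $\nu$. By (B.3) and Markov's inequality, the grid satisfies $|\Delta(\xi,\psi)|\le C(\eta+\tau)/\delta$ with probability at least $2/3$.

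Some grid has both properties. For that grid, Lemmas A.1 and A.2 give
$$c\,\delta^{4(\Lambda+1)(N+1)}\le|\Delta(\xi,\psi)|\le C(\eta+\tau)/\delta.$$
Thus $\delta^\kappa\le C(\eta+\tau)$. ∎

## Appendix C. Identification

Given a candidate, put
$$h_a=e_a\circ f_a,\qquad g_a=f_a^-\circ\hat f_a.\tag{C.1}$$
Then $v_t=\hat u_t$. If the candidate fits, $\eta=0$ and every $\tau_t=0$.

**Lemma C.1.** *Suppose $P$ has an almost everywhere positive density. A fitting candidate with $\delta_t=0$ for all $t<H$ is exact.*

*Proof.* Almost surely $h_0(g_0(\hat u_1))=h_0(u_1)=\hat u_1$. Since $\hat u_t$ has the same law as $\hat u_1$, we get
$$\hat u_t=h_0(g_0(\hat u_t))=h_0(u_t)\quad\text{for all }t<H.$$

Let $b$ be played with positive probability at step $t'<H$. On that event, consistency gives $\hat f_b(h_0(u_{t'}))=f_b(u_{t'})$. By Assumption 3 and positivity, $u_{t'}$ has an almost everywhere positive density on that event. Hence $\hat f_b\circ h_0=f_b$ almost everywhere, and $\hat f_b(\hat u_t)=f_b(u_t)$ almost surely. ∎

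### C.1 Proof of Theorem 4.3

In each case we exhibit a profile whose $\beta$ does not depend on $\psi$. Take $\Lambda$ from (A.1). Almost every small $\psi$ is good, so Proposition B.1 and Lemma C.1 then finish the proof.

**Case (a).** Let $\lambda^t_{ab}(x)=\Pr[a_t=a,\,a_{t+1}=b\mid u_t=x]$. Both actions are functions of $u_{\le t}$ and the seed. The Markov property gives
$$q^t_{ab}(x,y)=\lambda^t_{ab}(x)\,\big(p(x,y)+\psi(x,y)\big).$$
This is a profile with $R=1$, $\beta=p$ and $r^t_{ab}=\lambda^t_{ab}$. Neither $\beta$ nor $B$ depends on the algorithm, the mechanism or $H$.

**Case (b).** Write $z=u_{<t}$, $x=u_t$ and $y=u_{t+1}$. Let $p_{t+1}$ be the marginal of $p$ on the first $t+1$ steps. The corresponding marginal of $P_\psi$ is
$$p_{t+1}(z,x,y)+\gamma_t(z,x)+\psi(x,y),\qquad \gamma_t=\sum_{i<t}\psi(u_i,u_{i+1}).\tag{C.2}$$
For small $\psi$, this lies between two positive constants.

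Let $\beta$ list the monomials in $y$ of degree at most $\deg p$, including $1$. Then $p_{t+1}+\gamma_t=\langle k_t(z,x),\beta\rangle$ for a bounded function $k_t$. Let $\pi(a,b\mid z,x)$ be the conditional probability of the two actions given the latents. Then (B.1) and (B.2) hold with
$$\lambda^t_{ab}(x)=\int\pi(a,b\mid z,x)\,dz,\qquad r^t_{ab}(x)=\int\pi(a,b\mid z,x)\,k_t(z,x)\,dz.$$
Again, $\beta$ and $B$ do not depend on the algorithm or the mechanism.

**Case (c).** Formula (C.2) still holds. Let $\mu_t(j\mid z)$ be the probability that the algorithm enters step $t$ in state $j$, given $u_{<t}=z$. Let $\pi(a,b\mid j,x)$ be the probability of the two actions given that state and $u_t=x$. Neither depends on the latent law. Put
$$w_{tj}=\int\mu_t(j\mid z)\,dz,\qquad \beta_{tj}(x,y)=\frac1{w_{tj}}\int\mu_t(j\mid z)\,p_{t+1}(z,x,y)\,dz,$$
with $\beta_{tj}=0$ when $w_{tj}=0$. These functions are Lipschitz. Let $\beta$ list them together with the constant $1$, so that $R=S(H-1)+1$. Then
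$$q^t_{ab}(x,y)=\sum_j\pi(a,b\mid j,x)\Big[w_{tj}\beta_{tj}(x,y)+\int\mu_t(j\mid z)\,\gamma_t(z,x)\,dz+w_{tj}\psi(x,y)\Big].$$
This has the form (B.1), with $\lambda^t_{ab}(x)=\sum_j\pi(a,b\mid j,x)\,w_{tj}$. The bounds (B.2) follow from the bounds on $\gamma_t$ and on (C.2). ∎

### C.2 Proof of Theorem 4.2

**Positive stationary polynomial densities are dense in $\mathcal P$.** In the $L^1$ case, first run independent reflecting Brownian motions for a short time in all $dH$ coordinates. This preserves stationarity and gives a smooth, strictly positive density close to the original. It therefore suffices to treat the smooth case.

Let $E_t$ integrate out $u_t$, and decompose
$$p=\sum_{I\subset\{1,\dots,H\}}p_I,\qquad p_I=\prod_{t\in I}(1-E_t)\prod_{t\notin I}E_t\;p.$$
Stationarity holds exactly when $p_I$ and $p_{I+1}$ are the same function of their arguments, for every $I\subset\{1,\dots,H-1\}$. Averaging the components over the translates of each $I$ is thus a projection onto the stationary functions. It is continuous in $C^\infty$, preserves integrals, and maps polynomials to polynomials.

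Approximate $p$ in $C^\infty$ by polynomials, project, and normalize. The results converge to $p$ and are eventually strictly positive.

**Open dense sets.** For an algorithm and maps $(h_a,g_a)$ as in Appendix B, let
$$\mathrm{loss}=\eta+\max_{t<H}\tau_t,\qquad \mathrm{err}=\max_{t<H}\delta_t.$$
For positive integers $A$ and $k$, let $\mathcal O_{A,k}$ be the set of $P\in\mathcal P$ for which there is $\epsilon>0$ such that
$$\mathrm{loss}<\epsilon\ \Longrightarrow\ \mathrm{err}<1/k-\epsilon$$
for every algorithm with $A$ actions and every choice of maps.

Fix the algorithm and the maps. Changing $P$ by $\epsilon'$ in total variation changes each of loss and err by at most $(\sqrt d+2)\epsilon'$. If this is below $\epsilon/2$, the implication still holds with $\epsilon/2$ in place of $\epsilon$. So $\mathcal O_{A,k}$ is open in both topologies.

By case (b) and Proposition B.1, $\mathcal O_{A,k}$ contains $P_\psi$ for every positive stationary polynomial density $p$ and almost every small $\psi$. These laws converge to $p$ in $C^\infty$ as $\psi\to0$. So $\mathcal O_{A,k}$ is dense.

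The set $\mathcal O'_k=\{p\in\mathcal P:\mathrm{Leb}(p=0)<1/k\}$ is also dense. It is open because, if $p_j\to p$ in $L^1$ and every $\mathrm{Leb}(p_j=0)\ge1/k$, then $\mathrm{Leb}(p<\epsilon)\ge1/k$ for every $\epsilon>0$.

**Conclusion.** Let $\mathcal G=\bigcap_{A,k}(\mathcal O_{A,k}\cap\mathcal O'_k)$. By Baire's theorem it is a dense $G_\delta$. Every $P\in\mathcal G$ has an almost everywhere positive density. Under such a $P$, a fitting candidate has zero loss, so $\mathrm{err}<1/k$ for every $k$. Lemma C.1 shows that it is exact. ∎

## Appendix D. Proof of Theorem 5.1

Constants may now also depend on $L$. In all three cases, the marginal density of $u_t$ and its conditional density given $u_{<t}$ lie between positive constants.

Extend $f_a^{-1}$ by Kirszbraun's theorem and project onto $U$. This gives an $L$-Lipschitz left inverse $f_a^-$. The true candidate therefore belongs to the class and has $\mathcal L=0$. For any candidate in the class, $\mathcal L\le C$ and the maps (C.1) are $L^2$-Lipschitz.

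**From Wasserstein distance to total variation.** Fix $t<H$. Partition $U$ by a randomly shifted cubic lattice of side $s$, and let $Q$ map each cell to one of its points. Two points $v,v'$ fall in different cells with probability at most $\|v-v'\|_1/s$.

Apply this to an optimal coupling of the pairs at times $t$ and $1$. For some shift, the quantized pair laws are within $C\mathcal L/s$ in total variation. The maps $(Q\circ h_a,\,g_a)$ thus have
$$\tau_t\le C\mathcal L/s,\qquad \eta\le C(\mathcal L+s).$$
Take $s=\sqrt{\mathcal L}$, or let $s\to0$ if $\mathcal L=0$. Applying Proposition B.1 and removing $Q$ at a further cost of $Cs$ gives
$$\mathbb E|g_0(\hat u_t)-u_t|\le C\mathcal L^{1/(2\kappa)}.\tag{D.1}$$

**Counterfactual error.** The function $\zeta(v)=|h_0(g_0(v))-v|$ is $C$-Lipschitz. Since $\hat u_1=h_0(u_1)$, the reconstruction term of $\mathcal L$ gives $\mathbb E\zeta(\hat u_1)\le C\mathcal L$. The Wasserstein term then gives $\mathbb E\zeta(\hat u_t)\le C\mathcal L$. Combining this with (D.1),
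$$\mathbb E|\hat u_t-h_0(u_t)|\le C\mathcal L^{1/(2\kappa)}\quad\text{for all }t<H.\tag{D.2}$$

Let $b$ have probability at least $\rho$ at step $t'<H$. By (D.2) and the reconstruction term,
$$\mathbb E\big[\mathbf 1\{a_{t'}=b\}\,|\hat f_b(h_0(u_{t'}))-f_b(u_{t'})|\big]\le C\mathcal L^{1/(2\kappa)}.$$
By Assumption 3, the density of $u_{t'}$ on this event is at least $c\rho$. Hence
$$\int_U|\hat f_b\circ h_0-f_b|\le C\rho^{-1}\mathcal L^{1/(2\kappa)}.$$
Using (D.2) at step $t$ and the upper bound on the density of $u_t$ proves the first claim.

**Sampling error.** Let $Y_t=(a_t,u_t,a_{t+1},u_{t+1})$, with the discrete metric on actions and the Euclidean metric on latents. Let $D_t$ be the $W_1$ distance between its empirical and true laws.

Partition its range into $O(s^{-2d})$ cells of diameter $O(s)$. By Cauchy–Schwarz, the expected $\ell_1$ error of the empirical cell probabilities is $O(s^{-d}n^{-1/2})$. Thus
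$$\mathbb ED_t\le C(s+s^{-d}n^{-1/2}).$$
Take $s=n^{-1/(2d+2)}$. Changing one session changes $D_t$ by at most $C/n$. McDiarmid's inequality and a union bound give $\max_{t<H}D_t\le C\varepsilon_n$ with probability at least $1-\alpha$.

For every candidate in the class, the pair $(\hat u_t,\hat u_{t+1})$ and the reconstruction errors at steps $t$ and $t+1$ are $C$-Lipschitz functions of $Y_t$. On the event above, the empirical and true losses therefore differ by at most $C\varepsilon_n$, uniformly over the class. The true candidate has zero loss, so the output of ColdSim has $\mathcal L\le C\varepsilon_n$. ∎
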